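# Queue-aware Power Control under Markov Fading Is Intractable in the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-term power allocation in a single cell of statistically identical devices with one-packet buffers, an SINR threshold and finite-state Markov fading. We show that the mean-field limit of this Markov decision process has an optimal equilibrium when the fading is memoryless or has a single nonzero gain, and that it is otherwise hard in the worst case. With two nonzero gains, in a cell that cannot serve all devices at once, the optimal cost cannot be approximated within a certain absolute constant factor in polynomial time, assuming the Exponential Time Hypothesis. In a cell that can serve all devices at once, with a fixed threshold, there is a polynomial-time approximation scheme, but no fully polynomial one unless P = NP. In that same regime it is undecidable whether an equilibrium is optimal, even for one fixed Markov chain with only the gains as input. There is also a 14-state channel with real gains for which no periodic control is optimal.

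## I. Introduction

Machine-type communication places so many devices on one base station that their power control problem, a Markov decision process (MDP) over all channel and queue states, is out of reach of value iteration. The usual remedy is to let the number of devices grow and to solve a deterministic problem instead [1], [2]. Larrañaga, Assaad and De Turck [1] apply it to an uplink with a threshold on the signal-to-interference-plus-noise ratio (SINR). For a memoryless GOOD/BAD channel and a one-packet buffer, they find the best equilibrium and then a threshold policy that leads to it. Their model allows any number of gains and Markov fading. The question behind their work is whether the mean-field limit makes this general problem solvable.

Related models suggest that it should. Restless bandits are PSPACE-hard [3], yet under suitable ergodicity assumptions their many-arm limit is a linear program over equilibria, from which asymptotically optimal policies are built [4]–[6]. General mean-field MDPs are studied in [7]–[9], and in some cases their average cost reduces to a static problem [8]. The negative results closest to ours use freedom that the uplink does not offer. Mean-field games are PPAD-complete for general Lipschitz rewards [10]. Static spectrum management is NP-hard for general interference channels [11]. Planning is undecidable for general partially observed MDPs [12]. In the uplink the state is observed, the channel cannot be controlled, the queue holds one bit, and devices interact only through their total received power.

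In this work we show that this interaction is enough to make the limit intractable. It is known that strong and weak users may be better served in different slots [13]. We show that, under Markov fading, deciding which slots go to whom can encode a computation. We give two constructions. The first makes the fading process test a Boolean formula against the schedule, at every time shift at once. It yields a constant-factor hardness result with only two nonzero gains. The second keeps all the feasibility assumptions of [1]. It tunes a five-state channel so that certain short departures from equilibrium cost exactly nothing, and then lets an arbitrary weighted automaton decide when they are profitable.

To summarize, the limit is solved by an equilibrium if the channel lacks either memory or a second nonzero gain (Proposition 2). If it has both, even a fixed relative accuracy is out of reach in an overloaded cell, under the Exponential Time Hypothesis (Theorem 1). Under the assumptions of [1], the optimality of equilibria is undecidable (Theorem 2), fixed accuracy is achievable but inverse-polynomial accuracy is NP-hard (Theorem 3), and periodic controls need not be optimal (Theorem 4). These are worst-case results: the channels are built for the purpose and the cost gaps are small.

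## II. System Model

There are $N$ devices and one base station, and time is slotted. The channel state $i_n(t)$ of device $n$ is a Markov chain on $\{1,\dots,K\}$ with an irreducible aperiodic transition matrix $P$. The chains are independent and start from the stationary law $\pi$. State $i$ has gain $h_i\ge0$, and several states may share a gain. With powers $p_n(t)\in[0,p_{\max}]$,

$$\mathrm{SINR}_n(t)=\frac{h_{i_n(t)}\,p_n(t)}{N_0+\frac1N\sum_{k\ne n}h_{i_k(t)}\,p_k(t)} ,$$

and device $n$ delivers its packet if $\mathrm{SINR}_n(t)\ge\theta$. Its queue length $Q_n(t)$ is 0 or 1. At the end of each slot, independently of everything else, a packet arrives with probability $\rho\in(0,1)$ and the buffer is then full. We put $\gamma=1-\rho$ and

$$w_i=\frac{\theta N_0}{h_i},\qquad \phi(x)=\frac1{1-\theta x},\qquad \kappa_i=\frac{1-w_i/p_{\max}}{\theta},$$

with $\kappa_i=-\infty$ if $h_i=0$.

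Suppose that $k$ devices succeed in a slot. The smallest of their received powers, $\eta$, satisfies $\eta\ge\theta(N_0+(k-1)\eta/N)$, and all of them can meet this bound with equality. Hence a set of $k$ devices can be served if and only if $(k-1)/N\le\kappa_i$ for each state $i$ in the set. The least power for a device in state $i$ is then $w_i\phi((k-1)/N)$.

The following condition combines Assumptions 1 and 2 of [1]. It implies that all devices with nonzero gain can be served together. We impose it only where we say so.

**Assumption 1.** $\theta<1$, and $w_i\le(1-\theta)p_{\max}$ whenever $h_i>0$.

## III. Control Problem Formulation

The base station observes all channel and queue states. For a weight $\lambda>0$, let $g_N$ be the infimum over all policies of

$$\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{n=1}^N\mathbb E\,[\,p_n(t)+\lambda Q_n(t)\,].$$

An *instance* consists of $P$, the gains and $\rho,\theta,\lambda,N_0,p_{\max}$. Inputs to algorithms are rational numbers written in binary. For each $N$ the problem is a finite MDP and can be solved exactly.

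### A. Mean-Field Approach

Let $z_i(t)$ be the proportion of devices that are in state $i$ and hold a packet, and let $u_i(t)$ be the proportion that are in state $i$ and are served. Write $|\cdot|$ for the $\ell^1$ norm, $x=|u|$ for the load, and $y=\sum_{i:u_i>0}w_iu_i$. A *trajectory* is a sequence of row vectors with $0\le u(t)\le z(t)\le\pi$ such that

$$z(t+1)=\rho\pi+\gamma\,(z(t)-u(t))P,\qquad x(t)\le\kappa_i\ \text{ whenever } u_i(t)>0. \tag{1}$$

Its cost is the upper limit of the time averages of

$$c_t=\phi(x(t))\,y(t)+\lambda|z(t)|.$$

Let $g$ be the infimum of this cost. An *equilibrium* is a constant trajectory, and $g^{\rm eq}$ is the infimum over equilibria.

**Proposition 1.** *For $N\ge K$ we have $|g_N-g|\le\frac{3\lambda}{\rho}\sqrt{K/N}$.*

See Appendix A for the proof.

**Remark 1.** The fluid cost in [1] is posed in continuous time and adds the powers of the different states without population weights. We keep discrete time and the weights because, by Proposition 1, this is the limit of the $N$-device objective.

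#### 1) When an equilibrium is optimal

**Proposition 2.** *If the channel is i.i.d. over time, or if all nonzero gains are equal, then $g=g^{\rm eq}$.*

See Appendix B for the proof. In both cases, finding $g^{\rm eq}$ is a minimization over the single variable $x$.

#### 2) An overloaded cell

A second nonzero gain changes the picture. We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [14].

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, under ETH, no polynomial-time algorithm computes $g$ with relative error at most $\varepsilon_0$. This holds even when the gains take only the value zero and two nonzero values.*

See Appendix C for the proof. The hard instances violate Assumption 1. In them $\rho$ is small and $\theta\rho$ is an absolute constant, so many sporadic devices share a cell that can serve few of them at a time. They have $\lambda=1$, $g\ge1/2$ and $1/\rho=O(K)$. By Proposition 1, the hardness therefore extends to $g_N$ for $N\ge C_0K^3$, with $C_0$ an absolute constant and $\varepsilon_0$ halved.

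#### 3) A cell that can serve all devices

The remaining results rest on a simulation statement. Call a word $\omega\in\{0,1\}^{\mathbb N}$ *admissible* if it has no two consecutive ones. Put $\beta=1/8$ and $p_0=1-(1+\beta)\rho$. An *automaton* of dimension $d$ consists of a row vector $\alpha$ with $|\alpha|\le1$, a column vector $\zeta\in[-1,1]^d$, and $d\times d$ matrices $M,M_0,M_1$ whose rows have $\ell^1$ norm at most 1. Define $A_j=\gamma(p_0M+\beta\rho^2M_j)$ for $j=0,1$, and

$$\Psi_t=\sum_{k=0}^{t}\alpha A_{\omega_{t-k}}\cdots A_{\omega_{t-1}}\zeta,\qquad \bar\Psi(\omega)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\omega_t\Psi_t .$$

The term $k=0$ is $\alpha\zeta$.

**Proposition 3.** *Fix a rational $\theta\in(0,1)$. There is $\rho_0>0$ such that, for every rational $\rho\le\rho_0$ and every automaton, there is an instance with $6d+2$ states that satisfies Assumption 1 and has*

$$g=g^{\rm eq}-\chi\sup_{\omega\ \mathrm{admissible}}\bar\Psi(\omega),\qquad \rho^6\le\chi\le2\rho^6 .$$

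*Moreover:*

1. *$g^{\rm eq}$ is rational and at most 1. For rational automata, it and the instance are computable in polynomial time. The vector $\zeta$ affects only the gains.*
2. *Every eventually periodic trajectory costs at least $g^{\rm eq}-\chi\bar\Psi(\omega)$ for some eventually periodic admissible $\omega$.*
3. *After doubling the number of states, the gains can be made positive and pairwise distinct without changing $g$ or $g^{\rm eq}$.*

See Appendices D and E for the proof.

**Theorem 2.** *For each rational $\theta\in(0,1)$ there are fixed rational $P,\rho,\lambda,N_0,p_{\max}$ for which the following problem is undecidable: given positive, pairwise distinct rational gains satisfying Assumption 1, decide whether $g=g^{\rm eq}$.*

See Appendix F for the proof. Since the gains are distinct, the gain process is itself a Markov chain, as in [1]. In particular, no finite system of polynomial inequalities with rational coefficients describes the gains for which an equilibrium is optimal.

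**Theorem 3.** *Fix a rational $\theta\in(0,1)$ and consider instances satisfying Assumption 1. For each fixed $\varepsilon>0$, the value $g$ can be computed with relative error $\varepsilon$ in polynomial time. Unless P = NP, this cannot be done in time polynomial in both the input size and $1/\varepsilon$.*

**Theorem 4.** *There is an instance with 14 states and real gains, satisfying Assumption 1, in which every eventually periodic trajectory costs strictly more than $g$.*

See Appendices G and H for the proofs.

## IV. Conclusion

The mean-field limit removes the number of devices from the power control problem, but it does not make the problem tractable. An equilibrium is optimal for memoryless fading and for a single nonzero gain. Beyond these cases, the optimality of equilibria is undecidable, and in overloaded cells approximation is hard under ETH. We do not know the best approximation ratio in the overloaded case, or whether Theorem 1 holds assuming only P ≠ NP.

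## V. Appendix

For sequences, we write $f_t\succeq f'_t$ if $\sum_{t<T}(f_t-f'_t)$ is bounded below in $T$. We write $f_t\approx f'_t$ if this holds in both directions. Summing the coordinates in (1) gives

$$|z(t)|\approx1-\gamma x(t)/\rho . \tag{2}$$

### A. Proof of Proposition 1

Suppose that one system, the leader, has backlog $z$ and service $u$. Let a second system, the follower, have backlog $\tilde z$ and serve $\tilde u=\min\{\check u,\tilde z\}$, where $0\le\check u\le u$. Coordinatewise,

$$\tilde z-\tilde u\le z-u+(\tilde z-z)^++(u-\check u).$$

If the systems obey the recursion in (1) up to additive errors, the excess backlog $D_t=|(\tilde z(t)-z(t))^+|$ therefore satisfies

$$D_{t+1}\le\gamma D_t+|u(t)-\check u(t)|+|\text{errors}|. \tag{3}$$

Let $V_T$ be the infimum of $\sum_{t<T}c_t$ over trajectories. Cutting trajectories into blocks gives $V_T\le Tg$. Conversely, let a follower with $\check u=u$ track the periodic repetition of one block of length $T$. The follower is feasible and spends no more power. Since $D\le1$ at the start of each block, (3) gives

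$$V_T\le Tg\le V_T+\lambda/\rho. \tag{4}$$

The empirical backlog of the $N$-device system obeys the recursion in (1) up to an error of expected norm at most $2\sqrt{K/N}$. Indeed, the conditionally independent transitions contribute at most $\sqrt{K/N}$ by the Cauchy–Schwarz inequality. So does the difference between $\pi$ and the empirical channel law.

Let the $N$ devices follow a trajectory, with $\check u_i=\lfloor Nu_i\rfloor/N$. Alternatively, let a trajectory follow the $N$ devices, with $\check u=(1-1/k)u$ when $k\ge1$ devices are served and $\check u=0$ when none is. In both cases the follower is feasible and spends no more power, by Section II, and $|u-\check u|\le K/N$. By (3), the long-run average of $\mathbb ED_t$ is at most $3\sqrt{K/N}/\rho$. The first case gives the upper bound on $g_N$. The second case, with (4) applied to each realization, gives the lower bound. ∎

### B. Proof of Proposition 2

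If the nonzero gains are equal, the constraints in (1) are convex, and so is the cost $wx\phi(x)+\lambda|z|$. Every limit point of the time averages of a trajectory is an equilibrium, and Jensen's inequality concludes.

Now let the channel be i.i.d. For $t\ge1$ we have $z(t)=n_t\pi$ and $n_{t+1}=\rho+\gamma r_t$, where $r_t=n_t-x(t)$. For a given load it is best to serve the highest gains first. Then $y=nY(x/n)$ for a convex, nondecreasing, piecewise linear function $Y\ge0$.

Order the states by decreasing gain. The load $x$ is feasible if and only if

$$x\le X(n):=\max\Big\{0,\ \max_i\min\{n(\pi_1+\dots+\pi_i),\kappa_i\}\Big\}.$$

The slot cost $L(n,r)=\phi(x)\,nY(x/n)+\lambda n$, with $x=n-r$, is continuous on the compact set

$$\mathcal D=\{\rho\le n\le1,\ n-X(n)\le r\le n\}.$$

Both bounds on $r$ are nondecreasing in $n$. Moreover,

$$-\partial_rL=\phi'(x)\,nY(x/n)+\phi(x)Y'(x/n)$$

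is nondecreasing in $n$ for fixed $r$. So if $n<n'$, $r<r'$ and $(n,r'),(n',r)\in\mathcal D$, then $(n,r),(n',r')\in\mathcal D$ and

$$L(n,r)+L(n',r')\le L(n,r')+L(n',r).$$

Repeated exchanges give $\sum_{t=1}^TL(n_t,r_t)\ge\sum_kL(n_{(k)},r_{(k)})$, where both lists are sorted increasingly. The lists $(n_t)$ and $(\rho+\gamma r_t)$ differ in only one entry as multisets, so $\sum_k|n_{(k)}-\rho-\gamma r_{(k)}|\le1$. The points of $\mathcal D$ with $n=\rho+\gamma r$ are equilibria. By compactness, the average cost is at least $g^{\rm eq}-o(1)$. ∎

### C. Proof of Theorem 1

We use Dinur's theorem [15]. There are $\varepsilon_1>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $m\le n(\log n)^{O(1)}$ clauses such that:

- satisfiable formulas remain satisfiable;
- otherwise, every assignment violates at least $\varepsilon_1m$ clauses.

**Step 1: testing the formula at every shift.** Translation-invariant constraint problems are studied in [17]. To obtain a constant gap we use long-range tests, based on the local decoding of quadratic polynomials [16].

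Index the variables by pairs $1\le i<j\le k$, with $k=\Theta(\sqrt m)$. Put $q=k^2$ and $L=q^{k+1}$. Any binary word $\omega$ and any time $t$ define an assignment

$$X_{ij}(t)=\omega_t+\omega_{t+q^i}+\omega_{t+q^j}+\omega_{t+q^i+q^j}\pmod 2 .$$

Each clause thus depends on the letters $\omega_{t+s}$ for $s$ in a set $\Gamma$ of at most 10 offsets.

For each clause and each pattern $b\in\{0,1\}^\Gamma$ that violates it, create a *window* $B=\{s+b_s:s\in\Gamma\}$ of weight $c_B=1/(20m)$. Add the window $\{0,1\}$ with weight 1. All windows lie in $\{0,\dots,L-1\}$, and their total weight $C$ is less than 53.

Say that $B$ is *missed* at $t$ if $\omega_{t+s}=0$ for all $s\in B$. Let

$$H_t=\omega_t+\sum_Bc_B\mathbf 1\{B\text{ is missed at }t\},\qquad e_t=\mathbf 1\{\omega_t=\omega_{t+1}\}.$$

The term $\omega_t$ and the window $\{0,1\}$ together contribute $\approx(1+e_t)/2$. If $e_{t+s}=0$ for all $s\in\Gamma$, the window of $b$ is missed at $t$ exactly when $(\omega_{t+s})_{s\in\Gamma}=b$. In the unsatisfiable case, every word therefore has

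$$H_t\succeq\frac{1+e_t}2+\frac{\varepsilon_1-10e_t}{20}=\frac12+\frac{\varepsilon_1}{20}. \tag{5}$$

If $X^*$ is a satisfying assignment, take

$$\omega_t=t_0+\sum_{i<j}X^*_{ij}t_it_j\pmod 2,$$

where $t_0,\dots,t_k$ are the lowest base-$q$ digits of $t$. When none of these digits equals $q-1$, adding an offset $s$ or $s+1$ causes no carry. Then $X(t)=X^*$, and $e_{t+s}=0$ for every offset $s$. The remaining times have density at most $(k+1)/q$, so

$$H_t\preceq\tfrac12+O(1/k). \tag{6}$$

**Step 2: the channel.** Let $\eta>0$ be a small rational constant. Put

$$\rho=\eta/L,\qquad \nu=\eta\rho,\qquad \theta=1/(1000\nu),\qquad \lambda=N_0=p_{\max}=1 .$$

A *strong* state has $w=0.1$, hence $\kappa=900\nu$. A *weak* state has $w=0.999$, hence $\kappa=\nu$.

The chain has a rest state of gain zero, from which it moves as follows.

- With probability $2\nu$, it spends one slot in a weak state and returns.
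- With probability $\nu c_B$, it runs through a path of $L$ states attached to $B$ and returns. Position $s$ of the path is strong if $s\in B$, and has gain zero otherwise.
- With the remaining probability, it stays at rest.

This chain is irreducible and aperiodic. The rest state has stationary mass $1-O(\eta^2)$. Each state on path $B$ has mass at most $\nu c_B$, so the strong states have total mass at most $530\nu$. The power per slot is at most $p_{\max}x\le900\nu=O(\eta^2)$. By (2), the cost is thus determined by the average load, up to $O(\eta^2)$.

**Step 3: bounds on the load.** Given any trajectory, set $\omega_t=1$ if $x(t)>\nu$ and $\omega_t=0$ otherwise. When $\omega_t=1$, only strong states are served.

Consider the devices that enter path $B$ at time $t$. By (1), their total service along the path is at most $(1+\rho L)\nu c_B=(1+\eta)\nu c_B$. If $B$ is missed at $t$, none of this service occurs in a slot whose letter is 1. Hence

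$$x(t)\preceq\nu\,(1+C-H_t+O(\eta)). \tag{7}$$

Conversely, given a word, start from $z(0)=\pi$. Serve all strong states when $\omega_t=1$, and serve mass $\nu$ of the weak state when $\omega_t=0$. Since $x\le900\nu$, we always have $|\pi-z(t)|\le900\nu/\rho=900\eta$. The rest state therefore has backlog $1-O(\eta)$. The weak state then has backlog at least $\nu$, so the control is feasible.

The devices entering path $B$ have backlog at least $(1-O(\eta))\nu c_B$. They keep at least a fraction $\gamma^L\ge1-\eta$ of it until their first service, which takes place unless $B$ is missed. So the reverse of (7) holds as well.

**Step 4: the gap.** Put $g_1=1-\eta(\frac12+C)$. By (2) and Steps 1–3,

$$g\ge g_1+\eta\varepsilon_1/20-O(\eta^2)\quad\text{if the formula is unsatisfiable},$$

$$g\le g_1+O(\eta/k)+O(\eta^2)\quad\text{if it is satisfiable}.$$

All implied constants are absolute. Fix $\eta$ small enough. For large $k$, the two bounds are at least $g_1+\eta\varepsilon_1/25$ and at most $g_1+\eta\varepsilon_1/100$, respectively. Since $g\le1$, a relative error $\varepsilon_0=\eta\varepsilon_1/100$ separates the cases.

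The instance has size $2^{O(\sqrt m\log m)}$. A polynomial-time approximation would thus decide 3-SAT in time $2^{o(n)}$. ∎

### D. A channel with cost-free departures from equilibrium

In Appendices D and E, implied constants depend only on $\theta$, and $\rho$ is sufficiently small. We take $\lambda=3\rho/\gamma$, $N_0=1$ and $p_{\max}=5/(1-\theta)$.

The *base chain* has five states: $O$ of gain zero, two strong states $S,S'$, and two weak states $W,W'$. A *draw* selects $S$, $W$ or $O$ with probabilities $\rho$, $\beta\rho$ and $p_0$. The transitions are:

- from $S$, go to $S'$ with probability $1-\beta\rho$, and otherwise draw;
- from $W$, go to $W'$ with probability $1-\rho$, and otherwise draw;
- from $O$, $S'$ and $W'$, draw.

We set $w_{S'}=\rho$ and $w_{W'}=1$. The values $w_S$ and $w_W$ are chosen below.

An *extension* is an irreducible aperiodic chain whose states each have one of these five types. From every state, the law of the next type must be the one given by the base chain. States of type $O$ have gain zero. Every other state has $w_i=w_{\mathrm{type}(i)}+\xi_i$ with $|\xi_i|\le2\rho^2$.

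The *trajectory of an admissible word* $\omega$ starts at $\pi$. It always serves types $S'$ and $W'$ in full. In addition, it serves type $W$ in full if $\omega_t=0$, and type $S$ in full if $\omega_t=1$. A letter 1 thus makes the strong devices transmit one slot early, and makes the weak devices wait for the quiet slot that follows. Let $\mathcal L(\omega)$ be the cost of this trajectory.

**Lemma 1.** *One can compute in polynomial time rational numbers $w_S,w_W\in[\rho,3/2]$, $g_0$ and $\phi_*\in[1,2]$ such that the following holds in every extension.*

1. *Along the trajectory of an admissible word, $c_t\approx g_0+\phi(x(t))\,\xi\cdot u(t)$. Also $\phi(x(t))\to\phi_*$ along the slots with $\omega_t=1$.*
2. *Every trajectory costs at least $\mathcal L(\omega)$ for some admissible $\omega$. This word can be taken eventually periodic if the trajectory is.*
3. *$g^{\rm eq}=\mathcal L(000\cdots)$.*

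*Proof.* In Steps 1–4 we take $\xi=0$ and sum all vectors over types. The sums obey (1) for the base chain. The states other than $O$ have total stationary mass $O(\rho)$, so $x=O(\rho)$.

**Step 1: removing the linear part of the cost.** Define $v$ by $v_{S'}=3-\rho$, $v_{W'}=2$, and $v_i=\gamma(Pv)_i$ for $i=O,S,W$. Then $0\le v\le3$, $v_S=3-O(\rho)$, $v_S\le3\gamma$ and $v_W=2+O(\rho)$.

The mean $v_*$ of $v$ under a draw satisfies $(1-\gamma p_0)v_*=\rho(v_S+\beta v_W)$. Hence

$$v_*=\frac{3+2\beta}{2+\beta}+O(\rho)=\frac{26}{17}+O(\rho).$$

So $\mu=v-\gamma Pv$ vanishes on $O,S,W$ and is at least $0.4$ on $S',W'$. By (1),

$$v\cdot z(t)-v\cdot z(t+1)=v\cdot u+\mu\cdot(z-u)-\rho\,v\cdot\pi. \tag{8}$$

Let $\pi_*=\pi_O+\pi_S+\pi_W$, and put

$$F^*=\frac{\rho\pi_*}{1-\gamma(p_0+\beta\rho^2)}=\frac1{2+\beta}+O(\rho),\qquad m=\rho F^*.$$

For a number $\ell\in[0,2]$ to be fixed in Step 3, set

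$$w_S=3-v_S+\theta\beta m\ell,\qquad w_W=3-v_W-\theta m(1-2\beta).$$

Then $3\rho\le w_S=O(\rho)$ and $w_W=1+O(\rho)$. Combining (2), (8) and $\phi=1+\theta x\phi$ gives

$$c_t\approx\lambda-\rho\,v\cdot\pi+\mu\cdot(z-u)+G(u), \tag{9}$$

where

$$G(u)=\theta m\,[\beta\ell u_S-(1-2\beta)u_W]+\theta xy\,\phi(x).$$

On the region $|u|=O(\rho)$, the function $G$ is $O(\rho)$-Lipschitz.

**Step 2: reduction to two controls.** For $t\ge1$, the vector $(z_O,z_S,z_W)$ equals $F_t\,(p_0,\rho,\beta\rho)$ for some $F_t\in(0,1]$. Let $a_t$ be the fraction of $z_S$ that is served, and $b_t$ the fraction of $z_W$ that is *not* served. Let $r_t$ be the total unserved backlog in $S'$ and $W'$. Then

$$F_{t+1}=\rho\pi_*+\gamma F_t\,[\,p_0+\beta\rho^2(1-a_t+b_t)\,]+\gamma r_t .$$

It follows that

$$|F_{t+1}-F^*|\le\gamma|F_t-F^*|+\rho^2|a_t-b_t|+r_t. \tag{10}$$

Write $a,b$ for the controls at time $t$ and $a',b'$ for those at time $t-1$. If $F\equiv F^*$ and $r\equiv0$, the service vector is $\hat u=\hat u(a',b',a,b)$, given by

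$$\hat u_S=ma,\qquad \hat u_{S'}=\rho\pi_{S'}+\gamma(1-\beta\rho)\,m(1-a'),$$

$$\hat u_W=\beta m(1-b),\qquad \hat u_{W'}=\rho\pi_{W'}+\gamma(1-\rho)\,\beta mb'.$$

In general $|u-\hat u|\le2\rho(|F_t-F^*|+|F_{t-1}-F^*|)+r_t$. With (10), this gives

$$|u-\hat u|\preceq4\rho^2|a_t-b_t|+5r_t. \tag{11}$$

**Step 3: tuning.** Put $\Delta a=a-a'$ and $\Delta b=b-b'$. At $\hat u$,

$$x/m=1+\beta+\Delta a-\beta\Delta b+O(\rho),\qquad y/(\beta m)=1-\Delta b+O(\rho).$$

Multiplying out, we obtain

$$\frac{G(\hat u)}{\theta\beta m^2}=3\beta+\Delta a-(1+2\beta)\Delta b+E+(\ell-1)a+\mathcal R, \tag{12}$$

$$E=a+(1-2\beta)b-\Delta a\,\Delta b+\beta(\Delta b)^2 .$$

The remainder $\mathcal R$ and its first derivatives in $(a',b',a,b)$ are $O(\rho)$, uniformly in $\ell$.

Let $G_{jk}=G(\hat u(j,j,k,k))$ for $j,k\in\{0,1\}$, and define $E_{jk}$ likewise. We have $E_{00}=0$, $E_{01}=1-\beta$ and $E_{10}=\beta-1$. Hence

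$$G_{01}+G_{10}-2G_{00}=\theta\beta m^2(\ell-1+O(\rho)).$$

The left side is affine in $\ell$, with rational coefficients. We take for $\ell$ its root, which is $1+O(\rho)$. From now on the term $(\ell-1)a$ is absorbed into $\mathcal R$.

In an admissible word the transitions $01$ and $10$ alternate. Therefore

$$G_{\omega_{t-1}\omega_t}\approx G_{00},\qquad E_{\omega_{t-1}\omega_t}\approx0. \tag{13}$$

Put $g_0=\lambda-\rho\,v\cdot\pi+G_{00}$ and $\phi_*=\phi(|\hat u(0,0,1,1)|)$. Along the trajectory of a word we have $a=b=\omega$ and $r=0$, so $F_t\to F^*$ geometrically by (10). Now (9) and (13) prove part 1. For general $\xi$, one only adds $\phi(x)\,\xi\cdot u$ to the cost.

**Step 4: every other control costs more.** Let $d_t=a(1-b)+b(1-a)$. Shifting indices gives

$$E\approx d_t-2\beta b(1-b)+ab'+a'b-2\beta bb'.$$

We have $b(1-b)\le d_t$ and $b\le a+d_t$. The latter inequality, at times $t$ and $t-1$, gives $2bb'\le ab'+a'b+d_t+d_{t-1}$. Thus

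$$E\succeq(1-4\beta)d_t+(1-\beta)(ab'+a'b)\ge\tfrac12(d_t+a'b).$$

Define an admissible word by $\omega_0=0$ and, for $t\ge1$, $\omega_t=1$ if and only if $a_t>\frac12$, $b_t>\frac12$ and $\omega_{t-1}=0$. Let $\delta_t=|a_t-\omega_t|+|b_t-\omega_t|\le2$. There are three cases.

- If $\omega_t=1$, or if $a,b\le\frac12$, then $\delta_t\le2d_t$.
- If exactly one of $a,b$ exceeds $\frac12$, then $d_t\ge\frac12$.
- Otherwise $b>\frac12$ and $\omega_{t-1}=1$, so $a'b>\frac14$.

In all cases $\delta_t\le8(d_t+a'b)$, and so $E\succeq\delta_t/16$.

Compare (12) at the actual controls with (12) at the letters of $\omega$. The differences $\Delta a,\Delta b$ telescope, and $\mathcal R$ changes by $O(\rho)(\delta_t+\delta_{t-1})$. With (13),

$$G(\hat u)\succeq G_{00}+\theta\beta m^2\big(\tfrac1{16}-O(\rho)\big)\delta_t .$$

Since $|a_t-b_t|\le\delta_t$, (11) shows that replacing $\hat u$ by $u$ loses at most $O(\rho^3)\delta_t+O(\rho)r_t$, in the sense of $\succeq$. We insert this in (9) and restore $\xi$. For some $c>0$ depending only on $\theta$,

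$$c_t\succeq g_0+c\rho^2\delta_t+\tfrac13r_t+\phi(x)\,\xi\cdot u. \tag{14}$$

**Step 5: the perturbation $\xi$.** We return to the states of the extension. Let $(\tilde z,\tilde u)$ be the trajectory of $\omega$. Write $\tilde u_i=s_i\tilde z_i$, where $s_i\in\{0,1\}$ is the decision of $\omega$ for the type of $i$. Then $\sum_i|u_i-s_iz_i|\le\rho\delta_t+r_t$. Treating separately the coordinates with $s_i=1$ and $s_i=0$, we get from (1)

$$|u(t)-\tilde u(t)|+|z(t+1)-\tilde z(t+1)|\le|z(t)-\tilde z(t)|+2(\rho\delta_t+r_t).$$

Hence $|u-\tilde u|\preceq2(\rho\delta_t+r_t)$.

The map $u\mapsto\phi(x)\,\xi\cdot u$ is $O(\rho^2)$-Lipschitz. So we may replace $u$ by $\tilde u$ in the last term of (14), and the error is absorbed by the two preceding terms. With part 1, this proves part 2. Indeed, the rule defining $\omega$ has one bit of memory, so it preserves eventual periodicity.

For an equilibrium, either $\omega=000\cdots$, or $\omega$ alternates and $\delta_t>1$ in every second slot. In the second case, (14) gives a cost of at least $g_0+c\rho^2/2-O(\rho^3)$. This exceeds $\mathcal L(000\cdots)=g_0+O(\rho^3)$. Finally, the trajectory of $000\cdots$ converges to an equilibrium. This proves part 3. ∎

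### E. Proof of Proposition 3

Give the states of types $O,S,W$ a label $\sigma\in\{\pm e_1,\dots,\pm e_d\}$, where the $e_j$ are the unit row vectors. Together with $S'$ and $W'$, this makes $6d+2$ states. Any row vector $f$ with $|f|\le1$ is the mean of the label law

$$\Pr(\pm e_j)=\max\{\pm f_j,0\}+(1-|f|)/(2d).$$

At each draw, choose the new label by this law, independently of the new type. Its mean is $\sigma M$, $\sigma M_0$ or $\sigma M_1$ when the chain leaves $(O,\sigma)$, $(S,\sigma)$ or $(W,\sigma)$, respectively. When the chain leaves $S'$ or $W'$, the mean is

$$\alpha_0=\frac{\rho^2\,\alpha(I-\bar M)}{\pi_{S'}+\pi_{W'}},\qquad \bar M=p_0M+\beta\rho^2(M_0+M_1).$$

Since $|\alpha_0|=O(\rho)<1$, every labelled state can follow $S'$. Every state leads to $S'$, and there are cycles of lengths 2 and 3 through $S'$. So the chain is irreducible and aperiodic. Set $\xi_{(S,\sigma)}=-\rho^2\sigma\zeta$, and $\xi=0$ elsewhere. This is an extension, and it satisfies Assumption 1.

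Let $\Pi=\sum_i\pi_i\sigma(i)$, summed over the labelled states. It is the unique solution of $\Pi=\Pi\bar M+(\pi_{S'}+\pi_{W'})\alpha_0$, so $\Pi=\rho^2\alpha$.

Along the trajectory of a word, let $\Phi_t=\sum_iz_i(t)\sigma(i)$. The types $O,S,W$ contribute the fractions $p_0,\rho,\beta\rho$ of this sum. The backlog left after service is in types $O$ and $S$ if $\omega_t=0$, and in types $O$ and $W$ if $\omega_t=1$. Therefore

$$\Phi_{t+1}=\rho\Pi+\Phi_tA_{\omega_t}.$$

The matrices $A_j$ are strict contractions in $\ell^1$, so $\Phi_t\zeta-\rho^3\Psi_t\to0$. Also $\xi\cdot u(t)=-\rho^3\omega_t\Phi_t\zeta$. Part 1 of Lemma 1 now gives

$$\mathcal L(\omega)=g_0-\phi_*\rho^6\,\bar\Psi(\omega).$$

Parts 2 and 3 of the lemma give the formula for $g$, with $\chi=\phi_*\rho^6$ and $g^{\rm eq}=g_0$. They also give statement 2. Statement 1 follows from the construction and from $g^{\rm eq}\le\lambda\le1$.

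For statement 3, split every state into two twins that are entered with equal probability. Outside type $O$, give the twins of $i$ the values $w_i\pm\epsilon_i$. Choose rational $\epsilon_i\in(0,\rho^2]$ so that all values are distinct. This is again an extension. Along the trajectory of a word the twins receive equal service, so $\mathcal L(\omega)$ is unchanged.

Finally, give the states of type $O$ distinct values $w_i\in[3,5]$. By (2), $c_t\approx\lambda+\phi(x)y-3x$. Cancelling all service in these states does not increase this expression. It also increases all backlogs, so the remaining service stays feasible. The same argument applies to equilibria. Hence $g$ and $g^{\rm eq}$ are unchanged. ∎

### F. Proof of Theorem 2

We use the following form of the Post correspondence problem, obtained by reversing the words in [18, Theorem 6]; see also [19, Section 2.10]. There are fixed words $U_0,\dots,U_{J+1}$ and $V_0,\dots,V_J$ over $\{1,2\}$ for which the following problem is undecidable: given a word $V$, do there exist $n\ge0$ and $j_1,\dots,j_n\in\{1,\dots,J\}$ with

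$$U_0U_{j_1}\cdots U_{j_n}U_{J+1}=V_0V_{j_1}\cdots V_{j_n}V\ ? \tag{15}$$

Read words as integers in base 3, which is injective. Let $D$ be the difference of the two sides of (15). Then $1-2D^2$ equals 1 for a solution and is negative otherwise.

We compute this quantity by the classical matrix encoding described in [19]. Appending a word acts affinely on the integer read so far. So appending $(U_j,V_j)$ acts linearly on the six monomials of degree at most two in the two integers. The quantity $1-2D^2$ is a linear functional of these monomials, and only this functional depends on $V$.

Encode $(j_1,\dots,j_n)$ by the binary word

$$101\ \ 0^{j_1+1}1\ \cdots\ 0^{j_n+1}1\ \ 0 .$$

A deterministic finite automaton recognizes these code words and identifies each $j$ on reading the 1 that closes its block. Take its product with the six-dimensional representation, and rescale by positive constants. This gives fixed $\alpha,M_0,M_1$ and a vector $\zeta$ computable from $V$. The number $\alpha M_{b_1}\cdots M_{b_k}\zeta$ is a positive multiple of $1-2D^2$ if $b$ is a code word, and is zero otherwise. Put $M=0$.

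If (15) has no solution, then $\Psi_t\le0$ always, and $\sup\bar\Psi=0$.

If it has a solution, take the admissible periodic word with period $10\;10^{j_1+1}\cdots10^{j_n+1}$. The pattern $101$ occurs in it only at the start of a period. A code word followed by a 1 begins and ends with $101$ and has no other occurrence of this pattern. So the only code word that occurs followed by a 1 is that of the solution, and it does so once per period. Hence $\bar\Psi>0$.

By Proposition 3, with a fixed $\rho$ and statements 1 and 3, we have $g<g^{\rm eq}$ exactly when (15) is solvable. Only the gains depend on $V$. ∎

### G. Proof of Theorem 3

**Approximation scheme.** Under Assumption 1 the constraints in (1) are linear. Let $g^{\rm lin}$ be the minimum of $y+\lambda|z|$ over equilibria, which is a linear program. Time averaging gives $g^{\rm lin}\le g$. An equilibrium has $x\le|z|=1-\gamma x/\rho$, hence $x\le\rho$. Therefore $g\le g^{\rm lin}/(1-\theta\rho)$, which settles the case $\rho\le\varepsilon$.

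If $\rho>\varepsilon$, take $T=\lceil\varepsilon^{-3}\rceil$. Since $g\ge\lambda\rho$, (4) gives $(1-\varepsilon)g\le V_T/T\le g$. Enumerate all sequences $\phi_0,\dots,\phi_{T-1}$ of powers of $1+\varepsilon$ in $[1,(1+\varepsilon)/(1-\theta)]$. Their number depends only on $\varepsilon$ and $\theta$. For each sequence, minimize

$$\sum_{t<T}\big(\phi_t\,y(t)+\lambda|z(t)|\big)\quad\text{subject to (1) and }\theta x(t)\le1-1/\phi_t .$$

These are linear programs, and their smallest value lies in $[V_T,(1+\varepsilon)V_T]$.

**Hardness.** It is NP-hard to decide whether a graph on $\{1,\dots,n\}$ has a cut with at least $k$ edges. Put $L=3n+2$ and $X_i=\omega_{t-2-3i}$, and define

$$\mathcal P_t=\omega_{t-2}\Big(1-k+\sum_{\{i,j\}\ \mathrm{edge}}(X_i+X_j-2X_iX_j)\Big).$$

This polynomial has $O(n^2)$ monomials. Each has degree at most 3 and lags in $\{1,\dots,L\}$.

For each monomial, take a path of coordinates $L\to L-1\to\dots\to0$. Put the entry 1 for the edge $j\to j-1$ in $M_1$ if $\omega_{t-j}$ occurs in the monomial, and in $M$ otherwise. Let $M_0=0$, and let $\alpha$ be uniform on the first coordinates of the paths. A monomial of degree $e$ is then produced at the end of its path with the factor $\gamma^Lp_0^{L-e}(\beta\rho^2)^e$, divided by the number of paths.

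Take $\rho=\min\{\rho_0,1/L\}$ with $\rho_0$ rational. The factors are then at least $1/\mathrm{poly}(n)$. We can thus choose $\zeta$, supported on the ends of the paths, so that $\Psi_t=\tau\mathcal P_t$ for $t\ge L$, with $\tau\ge1/\mathrm{poly}(n)$.

If all cuts have fewer than $k$ edges, then $\mathcal P_t\le0$ and $g=g^{\rm eq}$.

Otherwise, repeat with period $3n+5$ the block that has ones at $t$, at $t-2$, and at $t-2-3i$ for $i$ on one side of a large cut. This word is admissible, and its only ones at distance 2 are at $t-2$ and $t$. So $g\le g^{\rm eq}-\rho^6\tau/(3n+5)$.

Since $g\le1$, an inverse-polynomial relative error separates the two cases. ∎

### H. Proof of Theorem 4

Take $d=2$, $\alpha=(1,0)$, $\zeta=(\mu,-1)^{\mathsf T}$ and

$$M_0=0,\qquad M_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad M=\begin{pmatrix}0&0\\0&1/2\end{pmatrix}.$$

Then

$$\Psi_t=\mu-\sum_{k=1}^t\Lambda(k)\,\omega_{t-k},\qquad \Lambda(k)=\gamma\beta\rho^2(\gamma p_0/2)^{k-1}.$$

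This is a lattice gas with convex repulsion, and we follow the argument of [20], [21].

Extend $\Lambda$ to $[1,\infty)$ by linear interpolation. For $0<f\le1$ put

$$\mathcal E(f)=\sum_{j\ge1}f\,\Lambda(j/f),\qquad \mathcal E(0)=0 .$$

Each term is convex and nondecreasing in $f$, and the $j$th term has a kink at every $f=j/n<1$. So $\mathcal E$ has a kink at every rational in $(0,1)$ and is strictly convex.

Fix an irrational $f^*\in(0,\frac12)$ and let $\mu$ be a subgradient of $\mathcal E$ at $f^*$. Then $0\le\mu\le2\mathcal E(1)<1$, and $f^*$ is the unique maximizer of $\mu f-\mathcal E(f)$.

In a word with density of ones $f>0$, the mean distance from a one to its $j$th predecessor is $j/f$. By Jensen's inequality, an eventually periodic word has $\bar\Psi\le\mu f-\mathcal E(f)$. This also holds when $f=0$. Since $f$ is rational, we get $\bar\Psi<\mu f^*-\mathcal E(f^*)$.

Now consider the admissible word with ones at the times $\lfloor n/f^*\rfloor$. In it, the distance to the $j$th predecessor is always $\lfloor j/f^*\rfloor$ or $\lceil j/f^*\rceil$. Jensen's inequality is then an equality, so $\bar\Psi=\mu f^*-\mathcal E(f^*)$. By Proposition 3 and its statement 2, every eventually periodic trajectory of the resulting 14-state instance costs strictly more than $g$. ∎
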